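# Nonintersecting Brownian Interfaces beyond Wishart Matrices: the Essential Singularity in Even Analytic Wells

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ nonintersecting Brownian interfaces above an infinitely long wall. For a harmonic confining potential, Nadal and Majumdar used a mapping to Wishart matrices to find an essential singularity, located at the mean, in the large deviation function of the center of mass. We prove that this singularity is present for every confining potential that is even, real analytic and has positive slope away from the wall. We obtain (i) a convergent expansion of the generating function in $t$ and $t^{-1}e^{-\gamma/t}$, and (ii) the exact size of the singularity, which in the harmonic case corrects the sign and the power of the known prefactor. We also show (iii) a limit to this picture: when a linear term is added to the harmonic potential, the first order correction to the generating function is singular even if the mean is approached from the compressed side.

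## I. Introduction

Elastic lines that may not cross have served since de Gennes [1] and Fisher [2] as models of fibres, domain walls and wetting layers. Nadal and Majumdar [3] placed $N$ such lines above a wall, in the potential $b^2h^2/2+\alpha(\alpha-1)/(2h^2)$. On an infinite substrate the variables $bh_i^2$ then follow the Wishart law. From the associated Coulomb gas they found that the center of mass $G_N=N^{-1}\sum h_i$ satisfies $P(G_N=s\sqrt N)\approx e^{-N^2\Phi(s)}$, where $\Phi$ is smooth but not analytic at its minimum $s=\mu$.

Transitions of infinite order were later found for truncated linear statistics [4], and many transitions of finite order are now understood [5, 6]. These works start from an explicit Coulomb gas. For interfaces, such a description is available only for special potentials [7]. In a general potential one knows the typical fluctuations: Smith, Le Doussal, Majumdar and Schehr computed variances [7], and Deleporte and Lambert proved a central limit theorem for smooth linear statistics on the line [8]. That theorem concerns exponential tilts of order one, whereas $\Phi$ requires tilts of order $N$. At this scale one has a hydrodynamic variational problem [9], which has been solved in particular cases (see for instance [10]).

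This leaves the question whether the singularity is an accident of the solvable potential. Perturbation theory around the mean cannot detect the singular term, which is smaller than any power of $s-\mu$. We answer the question for even analytic wells, defined by hypothesis (H) below. Our results are as follows.

- For every such well, $\Phi$ exists near $\mu$ and is infinitely differentiable. For $s\le\mu$ it coincides with a function $\Phi^-$ that is analytic at $\mu$.

- No such well removes the singularity. As $s\to\mu^+$,
$$\Phi(s)-\Phi^-(s)\sim C_U\,(s-\mu)^2\,e^{-\gamma\sigma^2/(s-\mu)},\qquad C_U>0,$$
where $\sigma^2$ is the variance coefficient and $\gamma/2\pi^2$ is the density at the wall.

- For the harmonic potential plus an area tilt, which is an odd term, the left branch of the generating function is not jointly analytic in its argument and the strength of the area tilt.

The main step is to show that, to exponential order, the interfaces form a Coulomb gas whose potential depends analytically on the charges themselves. This potential solves the Hamilton–Jacobi equation of collective field theory [9, 11]. We construct it from complexified action–angle variables, whose real counterparts underlie [8].

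Section II defines the model and derives this Coulomb gas. Section III states and proves the results on the center of mass, and Section IV concludes. Three estimates are proved in the appendices.

## II. The model

### A. $N$ interfaces in a general potential

Each interface feels the potential
$$V(h)=N\,U(h/\sqrt N)+\frac{\alpha(\alpha-1)}{2h^2},\qquad \alpha\ge1\text{ fixed}.$$
Except in Section III E we assume:

**(H)** $U$ is even and real analytic on $\mathbb R$, $U(0)=0$, $U'>0$ on $(0,\infty)$, and $U(x)\to\infty$ as $x\to\infty$.

The model of [3] is $U=b^2x^2/2$. Any $N$-independent monomial $h^{2k}$ is also covered, after a dilation of the heights. Below, $C$ and $c$ denote positive constants independent of $N$.

Set $x_i=h_i/\sqrt N$. The transfer Hamiltonian is $H=\sum_i\mathsf h_i$, with
$$\mathsf h=-\frac1{2N}\partial_x^2+NU(x)+\frac{\alpha(\alpha-1)}{2Nx^2}$$
and Dirichlet conditions on the chamber $0<x_1<\dots<x_N$. Let $\epsilon_j,\psi_j$ be the levels and eigenfunctions of $\mathsf h$. The ground state is $\Psi_0=\det[\psi_j(x_i)]>0$, with energy $E_0=\sum_{j\le N}\epsilon_j$.

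As in [3], we take the substrate to be infinite. The heights $X(\tau)$ at position $\tau$ then form the stationary diffusion with generator $-\Psi_0^{-1}(H-E_0)\Psi_0$ and marginal law $\Psi_0^2$. Define
$$Z_N(t)=\big\langle e^{tN\sum_iX_i(0)}\big\rangle,\qquad F_N(t)=N^{-2}\ln Z_N(t).$$
Let $\mathbb P_t$ be the law of the interfaces weighted by $e^{tN\sum X_i(0)}/Z_N(t)$, and write $\nu_x=N^{-1}\sum\delta_{x_i}$.

The typical density is
$$\nu_0(dx)=\rho_0(x)\,dx,\qquad \rho_0=\frac1\pi\sqrt{2(E-U)}\quad\text{on }[0,\ell],$$
where $E=U(\ell)$ is fixed by $\int\rho_0=1$. By Weyl's law, $E_0/N^2\to e_0=\int(\pi^2\rho_0^3/6+U\rho_0)$.

Introduce
$$\Delta=\prod_ix_i^\alpha\prod_{i<j}(x_j^2-x_i^2),\qquad v=\frac1N\nabla\ln\Delta,\qquad \phi=\Psi_0/\Delta .$$
The function $\ln\Delta$ is concave on the chamber, and
$$\Delta^{-1}H\Delta=-\frac1{2N}\nabla^2-v\cdot\nabla+N\sum_iU(x_i).\tag{1}$$
For an odd function $u$, symmetrization gives
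$$\frac1N\sum_iv_i\,u(x_i)=\mathcal D_{\nu_x}(u)+O\Big(\frac{\|u'\|_\infty}N\Big),\qquad \mathcal D_\nu(u)=\iint\frac{xu(x)-yu(y)}{x^2-y^2}\,d\nu\,d\nu.\tag{2}$$

Consider a trial state $\tilde\Psi=\Delta e^{-N^2\mathcal W(\nu_x)}$. Suppose that $\partial_i\mathcal W=u(x_i)/N$, where $u$ is odd, bounded in $C^1$ and may depend on $\nu_x$, and that $\partial_i^2\mathcal W=O(1/N)$. Then (1) and (2) give
$$\frac{H\tilde\Psi}{\tilde\Psi}=N^2\mathcal H(\nu_x,u)+O(N),\qquad \mathcal H(\nu,u)=\int\Big(U-\frac{u^2}2\Big)d\nu+\mathcal D_\nu(u).\tag{3}$$
We shall construct $\mathcal W$ so that $\mathcal H=e_0$ for all $\nu$ near $\nu_0$.

### B. An effective potential from the classical orbit

Let $(I,\theta)$ be action–angle variables for $p^2/2+U(z)$ on the whole line, with $\theta=0$ at the right turning point. Let $I_0$ be the action at energy $E$. Set $\xi=e^{i\theta}$ and $w=-ip$. By (H), the change of variables extends to a biholomorphic map $(z,w)=\mathcal K(\xi,I)$ near $\{|\xi|=1,\ I=I_0\}$, with
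$$dw\wedge dz=-dI\wedge\frac{d\xi}\xi,\qquad U(z)-\frac{w^2}2=\varepsilon(I).\tag{4}$$
The frequency $\omega=\varepsilon'$ is positive at $I_0$.

Write $\mathcal K(\xi,I_0)=(z_0,w_0)$. The function $z_0$ is an analytic function of $\cos\theta$ with positive derivative on $[-1,1]$. It therefore maps an annulus $r_0<|\xi|<1$ conformally onto a neighbourhood of $[-\ell,\ell]$ with that interval removed. As a function of $z$, $w_0$ is odd, is negative for $z>\ell$, and has boundary values $w_0(x\pm i0)=\mp i\pi\rho_0(|x|)$.

Let $D_r$ be the domain enclosed by $z_0(\{|\xi|=r\})$, and set
$$R_\nu(z)=\int\frac{2z}{z^2-x^2}\,d\nu(x),\qquad R_0=R_{\nu_0},\qquad u_0=R_0-w_0 .$$
The jumps cancel, so $u_0$ is holomorphic in $D_{r_0}$. We take $r_0$ so close to 1 that $U$ is holomorphic there too.

Fix $r_0<r<r'<1$. Let $\Gamma=\partial D_r$, and let $\Pi$ denote the exterior Cauchy part of a function holomorphic near $\Gamma$. Let $\mathcal B$ be the affine Banach space of bounded odd holomorphic functions outside $\overline D_{r'}$ that behave as $2/z$ at infinity.

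**Proposition 1.** *For $R$ in a small ball of $\mathcal B$ around $R_0$ there exist*

- *an odd function $u_R$, holomorphic in a fixed neighbourhood of $\overline D_r$,*
- *a function $J_R$, holomorphic in a fixed neighbourhood of $\{|\xi|\le r\}$, with $J_R(0)=0$,*
- *a number $\mathcal W(R)$.*

*They depend holomorphically on $R$, are real for real $R$, and reduce to $u_0,0,0$ at $R_0$. With $w=R-u_R$ and $W_R=\int_0^zu_R$, they have the following properties.*

*(a) Near $\Gamma$, the graph of $w$ is the curve $I=I_0+J_R(\xi)$.*

*(b) Under any variation of $R$, we have $\delta w\,dz=-\delta J\,d\xi/\xi$ and $\delta\mathcal W=\frac1{4\pi i}\oint_\Gamma W_R\,\delta R\,dz$.*

*(c) If $R=R_\nu$ and $\nu$ has compact support in $D_{r'}$, then $\mathcal H(\nu,u_R)=e_0$.*

*(d) For such $R$, the variation $\delta R=\Pi\,\partial_z(U-w^2/2)$ produces $\delta J=-\omega(I_0+J)\,\xi J'$.*

*Proof.* Glue $D_{r_0}$ to the disc $|\xi|<1$ by $z_0$. The result is a Riemann sphere $\mathbb S$, which we deform in the manner of Kodaira [12].

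We seek $f_1,f_2$ holomorphic in $D_r$ and $f_3,f_4$ holomorphic in $|\xi|<r$, all of Hölder class $C^{1/2}$ up to the boundary, with $f_3=O(\xi^3)$. On $|\xi|=r$, with $z=z_0(\xi)$, we require
$$\big(z+f_1,\ (R-u_0)(z+f_1)-f_2\big)=\mathcal K(\xi+f_3,\ I_0+f_4).\tag{5}$$
This is a holomorphic equation between Banach spaces. At $R=R_0$ it is solved by $f=0$, and its linearization in $f$ is
$$(f_1-z_0'f_3)\,(1,w_0')-(0,f_2)-f_4\,\partial_I\mathcal K .$$

Prescribe this vector. By (4), its symplectic product with $\partial_\xi\mathcal K$ prescribes the 1-form $f_4\,d\xi/\xi-f_2\,dz$ on $\Gamma$. Once $f_4$ is known, its first component prescribes the vector field $f_1\partial_z-f_3\partial_\xi$.

Choose a global coordinate on $\mathbb S$ that sends $\xi=0$ to infinity. A 1-form with at most a simple pole there has a coefficient vanishing at infinity, and so does a vector field with a triple zero. Both problems therefore ask to split a Hölder function into an interior part and an exterior part vanishing at infinity. By the Plemelj–Privalov theorem this splitting exists, is unique and is bounded. The implicit function theorem now solves (5).

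The two sides of (5) are holomorphic on opposite sides of $\Gamma$. By Morera's theorem the $f_k$ extend to a fixed annulus around $\Gamma$, where they remain small. Put
$$u_R=u_0+f_2\circ(\mathrm{id}+f_1)^{-1},\qquad J_R=f_4\circ(\mathrm{id}+f_3)^{-1}.$$
This gives (a). Parity and reality follow from uniqueness. The form $w\,dz+I\,d\xi/\xi$ is closed, and $\oint_\Gamma w\,dz=4\pi i$ for every $R$, so $J_R(0)=0$.

The variations $\delta w\,\partial_w$ and $\delta J\,\partial_I$ differ by a vector tangent to the curve. Contracting them with the 2-form (4) gives the first identity in (b). In particular $\delta w\,dz=d\chi$, with $\chi$ holomorphic in the $\xi$-disc. For two variations, Cauchy's theorem and an integration by parts give
$$0=\oint\chi_1\,d\chi_2=\oint(\delta_2W\,\delta_1R-\delta_1W\,\delta_2R)\,dz .$$
The expression proposed for $\delta\mathcal W$ is thus a closed form on the ball, and it defines $\mathcal W$.

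A residue calculation shows that
$$\mathcal H(\nu,u_R)=\frac1{4\pi i}\oint_\Gamma\Big(Uw-\frac{w^3}6\Big)dz .$$
The variation of the right side is proportional to $\oint\varepsilon(I_0+J)\,d\chi=0$. At $R_0$, collapsing $\Gamma$ onto $[-\ell,\ell]$ gives the value $e_0$. This proves (c).

In (d), the form $\delta w\,dz-d(U-w^2/2)$ has no exterior part, so it extends holomorphically inside $\Gamma$. It also equals $-\delta J\,d\xi/\xi-d\varepsilon(I_0+J)$, which is holomorphic in the $\xi$-disc. Pulled back by (5), it is a holomorphic 1-form on the sphere $\mathbb S$, and hence vanishes. ∎

### C. Relation to a Coulomb gas

Let $d$ be the bounded Lipschitz distance. Let $\Omega(l,\eta)$ be the compact set of probability measures on $[0,l]$ with $d(\nu,\nu_0)\le\eta$. Fix $\ell<\ell_1<\ell_2$ with $[-\ell_2,\ell_2]\subset D_{r'}$.

For small $\eta$, Proposition 1 applies to $R_\nu$ for all $\nu\in\Omega(\ell_2,\eta)$. We then write $u_\nu$, $W_\nu$ and $\mathcal W(\nu)$. By (b), the first variation of $\mathcal W$ is $W_\nu$, so $\partial_i\mathcal W(\nu_x)=u_{\nu_x}(x_i)/N$.

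The following three lemmas are proved in the appendices.

**Lemma 1.** *For each $\eta>0$ there are $t_0,c>0$ such that, for $|t|\le t_0$ and $N\to\infty$:*

*(a) $\sup_{\tau\ge0}\mathbb P_t\big(\nu_{X(\tau)}\notin\Omega(\ell_1,\eta)\big)\to0$;*

*(b) $\mathbb P_t\big(d(\nu_{X(0)},\nu_0)>\eta\big)\le e^{-cN^2}$;*

*(c) for each $\eta'>0$ there is $T$ with $\mathbb P_t\big(d(\nu_{X(T)},\nu_0)>\eta'\big)\to0$.*

**Lemma 2.** *The function $\phi$ extends to a positive analytic function on $\mathbb R^N$, invariant under permutations and sign changes. On each cube $[-K,K]^N$ it satisfies $|\partial_i\ln\phi|\le C_KN$.*

**Lemma 3.** *There are small $0<\eta_1<\eta_2$ such that, for large $N$, every solution of*
$$\dot y_i=v_i(y)-u_{\nu_y}(y_i)\tag{6}$$
*that starts in the chamber with $\nu_y\in\Omega(\ell_1,\eta_1)$ stays in the chamber, with $\nu_y\in\Omega(\ell_2,\eta_2)$, for all $\tau\ge0$. For each $\eta'>0$ there is $T$ such that $d(\nu_{y(T)},\nu_0)\le\eta'$ for all these solutions when $N$ is large.*

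Define
$$\Sigma(\nu)=\iint\ln|x^2-y^2|\,d\nu\,d\nu,\qquad \mathcal F_t(\nu)=\Sigma(\nu)-2\mathcal W(\nu)+t\int x\,d\nu .$$

**Proposition 2.** *For small $|t|$,*
$$F(t):=\lim_{N\to\infty}F_N(t)=\max_{\Omega(\ell_1,\eta_1/2)}\mathcal F_t-\mathcal F_0(\nu_0).$$
*All maximizers tend to $\nu_0$ as $t\to0$. If the maximizer is unique, it is the limit of $\nu_{X(0)}$ in $\mathbb P_t$-probability.*

*Proof.* Let $\Theta(x)=N^{-2}\ln\phi(x)+\mathcal W(\nu_x)$, and let $c_N$ be its value at the quantiles of $\nu_0$. For ordered configurations, $N^{-1}\sum|x_i-x_i'|$ is the Wasserstein distance. Lemma 2 therefore gives, on $\Omega(\ell_2,\eta_2)$,
$$|\Theta(x)-c_N|\le C\,d(\nu_x,\nu_0)+o(1).\tag{7}$$
We show that the first term on the right can be dropped, in the sense needed below.

*Lower bound.* Let $y(\tau)$ be as in Lemma 3, and let $K=N^{7/4}$. As in the theory of viscosity solutions [13], consider
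$$\mathsf m(\tau)=\min_{|x-y|\le1}\big[\ln\phi(x)+K|x-y|^2\big].$$
By Lemma 2, a minimizer has $|x-y|\le CN^{-1/4}$, and $\mathsf m=\ln\phi(y)+o(N^2)$. At the minimizer,
$$p:=\nabla\ln\phi(x)=2K(y-x),\qquad \nabla^2\ln\phi(x)\ge-2KN .$$

The point $x$ lies in the open chamber. If it were beyond a wall, reflecting it would bring it closer to $y$ without changing $\phi$. If it were on a wall, then $p$, and hence $y$, would lie in that wall.

Equation (1) now gives
$$v(x)\cdot p\le N\sum U(x_i)-E_0+K-\frac{|p|^2}{2N}.$$
Concavity of $\ln\Delta$ gives $v(y)\cdot p\le v(x)\cdot p$. Completing the square in $p$, we bound the upper right derivative of $\mathsf m$:
$$\dot{\mathsf m}\le p\cdot\dot y\le N^2\Big[\int\Big(U+\frac{u^2}2\Big)d\nu_y-e_0+o(1)\Big],\qquad u=u_{\nu_y}.$$
By (2), $\dot{\mathcal W}=\mathcal D_{\nu_y}(u)-\int u^2d\nu_y+O(1/N)$. Proposition 1(c) then shows that $N^{-2}\dot{\mathsf m}+\dot{\mathcal W}\le o(1)$. Hence $\Theta(y(0))\ge\Theta(y(T))-o(1)$ for fixed $T$. By Lemma 3 and (7),
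$$\Theta\ge c_N-o(1)\quad\text{uniformly on }\Omega(\ell_1,\eta_1).\tag{8}$$

*Upper bound.* We first extend $\mathcal W$ to all configurations. Let $\hat\nu$ be the image of $\nu$ under a smooth map $[0,\infty)\to[0,\ell_2]$ that is the identity on $[0,\ell_1]$ and constant beyond $\ell_2$. Multiply $\mathcal W(\hat\nu)$ by a smooth cutoff function of $\oint_\Gamma|R_{\hat\nu}-R_0|^2|dz|$, equal to 1 near zero and of small support.

Formula (3) applies to the resulting state $\tilde\Psi$. Thus $\mathcal E=H\tilde\Psi/\tilde\Psi-E_0$ is at least $-CN^2$ everywhere, and is $o(N^2)$ on some $\Omega(\ell_1,\eta)$. The process
$$\frac{(\tilde\Psi/\Psi_0)(X(T))}{(\tilde\Psi/\Psi_0)(X(0))}\exp\int_0^T\mathcal E(X(\tau))\,d\tau$$
is a positive local martingale under $\mathbb P_t$, so it exceeds $e^N$ with probability at most $e^{-N}$. By Lemma 1(a), the time spent outside $\Omega(\ell_1,\eta)$ during $[0,T]$ tends to zero in probability. Hence $\Theta(X(0))\le\Theta(X(T))+o(1)$ with probability tending to one. By Lemma 1(c) and (7),
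$$\Theta(X(0))\le c_N+o(1)\quad\text{in }\mathbb P_t\text{-probability}.\tag{9}$$

*Integration.* We use the large deviation principle for a log-gas on a compact interval [14]. It states that, for a set $\mathcal O$ of probability measures on $[0,\ell_1]$, the limit points of $N^{-2}\ln\int_{\nu_x\in\mathcal O}\Delta^2dx$ lie between the suprema of $\Sigma$ over the interior and over the closure of $\mathcal O$.

Let $\nu_t$ be a maximizer. Lemma 1(a) and (9) give
$$F_N(t)\le2c_N+\mathcal F_t(\nu_t)+o(1).$$
For each neighbourhood $\mathcal O$ of $\nu_t$, (8) gives
$$F_N(t)+N^{-2}\ln\mathbb P_t(\nu_{X(0)}\in\mathcal O)\ge2c_N+\mathcal F_t(\nu_t)-o(1).$$
So $F_N(t)-2c_N\to\mathcal F_t(\nu_t)$, and every neighbourhood of $\nu_t$ has probability $e^{-o(N^2)}$. By Lemma 1(b), $\nu_t\to\nu_0$ as $t\to0$, and the maximizer at $t=0$ is $\nu_0$. The identity $F_N(0)=0$ fixes $\lim c_N$. The last assertion follows by applying the upper bound outside a neighbourhood of the unique maximizer. ∎

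## III. Statistical properties of the center of mass

The constants in our result come from a classical particle of energy $E$ bouncing on the wall. Its phase at height $x$ is
$$\varphi(x)=\pi\int_0^x\frac{dy}{\rho_0(y)}\Big/\int_0^\ell\frac{dy}{\rho_0(y)} .$$
Expand the inverse function as $\mathsf x(\varphi)=d_0-\sum_{k\ge1}d_k\cos k\varphi$, and set
$$\mu=\int x\rho_0\,dx,\qquad \sigma^2=\frac14\sum_{k\ge1}kd_k^2,\qquad \gamma=2\pi^2\rho_0(0),$$
$$\Lambda=\mathsf x'(0)\exp\sum_{k\ge1}\Big(\frac{\pi kd_k}{2\mathsf x'(0)}-\frac1k\Big).$$

**Theorem 1.** *Assume (H).*

*(i) There is a function $\mathcal S$, holomorphic near the origin of $\mathbb C^2$, such that for small $|t|$*
$$F'(t)=\begin{cases}\mathcal S(t,0),&t\le0,\\ \mathcal S(t,\,t^{-1}e^{-\gamma/t}),&t>0.\end{cases}$$
*In particular $F$ is infinitely differentiable near $0$. Also $F'(0)=\mu$ and $F''(0)=\sigma^2$.*

*(ii) For small $|t|$, $\nu_{X(0)}$ converges in $\mathbb P_t$-probability to a measure whose support is an interval. Its lower edge $a(t)$ vanishes for $t\le0$. With $F^-(t)=\int_0^t\mathcal S(t',0)\,dt'$, we have as $t\to0^+$*
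$$a(t)\sim2\Lambda e^{-\gamma/2t},\qquad F(t)-F^-(t)\sim-\frac{t^2a(t)^2}{8\pi^2}.\tag{10}$$

*(iii) Let $\Phi$ and $\Phi^-$ be the local Legendre transforms of $F$ and $F^-$. For $s>\mu$ close to $\mu$, $N^{-2}\ln P(G_N\ge s\sqrt N)\to-\Phi(s)$, and the same holds for the lower tail when $s<\mu$. The function $\Phi$ is smooth near $\mu$ and equals the analytic function $\Phi^-$ for $s\le\mu$. As $s\to\mu^+$,*
$$\Phi(s)-\Phi^-(s)\sim\frac{\Lambda^2}{2\pi^2\sigma^4}\,e^{-\gamma F'''(0)/2\sigma^2}\,(s-\mu)^2\,e^{-\gamma\sigma^2/(s-\mu)}.\tag{11}$$

The formula for $\sigma^2$ is the analogue, with a wall, of the one in [8]. The second relation in (10) has the same coefficient for every potential. The proof occupies Sections III A–D.

### A. The saddle point

Let $\nu_t$ be any maximizer in Proposition 2. For small $t$ it lies in the interior of $\Omega(\ell_1,\eta_1/2)$. Since $\Sigma$ is strictly concave, $\nu_t$ is then the unique maximizer of $\Sigma(\nu)-\int(2W_{\nu_t}-tx)\,d\nu$ over all probability measures on $[0,\ell_1]$.

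We first study this problem for an arbitrary odd holomorphic $u=W'$ near $u_0$. In the variable $\lambda=x^2$ the potential is $Q=2W(\sqrt\lambda)-t\sqrt\lambda$. Let $A\ge0$ be small and let $B$ be near $\ell^2$. Put
$$d\varpi=\frac{dy}{\pi\sqrt{(y-A)(B-y)}},\qquad M(\lambda)=\int_A^B\frac{(y-A)Q'(y)-(\lambda-A)Q'(\lambda)}{y-\lambda}\,d\varpi .$$
Write $M_u$ for the part of $M$ that comes from $u$.

By Tricomi's formula [15], the signed density
$$\frac1{2\pi}\sqrt{\frac{B-\lambda}{\lambda-A}}\;M(\lambda)\tag{12}$$
balances the forces on $(A,B)$. Its Stieltjes transform is
$$\mathcal G(\lambda)=\frac12\sqrt{\frac{\lambda-B}{\lambda-A}}\int\frac{(y-A)Q'(y)}{\lambda-y}\,d\varpi=\frac{Q'(\lambda)}2-\frac12\sqrt{\frac{\lambda-B}{\lambda-A}}\,M(\lambda),\tag{13}$$
and its mass is $\frac12\int(y-A)Q'\,d\varpi$.

For $u=u_0$, $t=A=0$ and $B=\ell^2$, this measure is $\nu_0$. There
$$M=M_0=\sqrt{\frac{2(E-U(\sqrt\lambda))}{\ell^2-\lambda}},$$
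which is positive on $[0,\ell_1^2]$. The derivative of the mass with respect to $B$ is $M_0(\ell^2)/4\neq0$.

The terms proportional to $t$ are elliptic periods $\int y^{-1/2}f(y)\,d\varpi$ with $f$ holomorphic. When $A$ circles the origin, such a period changes by a multiple of the period around $[0,A]$, which is holomorphic in $A$. Being $O(|\ln A|)$, it therefore has the form $k_1+k_2\ln A$, with $k_1,k_2$ holomorphic in $(A,B)$. At $A=0$ we have $k_2=-f(0)/(\pi\sqrt B)$. For $f=1$ the classical expansion is
$$\int y^{-1/2}d\varpi=\frac1{\pi\sqrt B}\ln\frac{16B}A+O(A|\ln A|).\tag{14}$$

In (13) and in the mass, $f$ contains the factor $y-A$, so $k_2=O(A)$. Both quantities are thus holomorphic in $u$, $B$ and the three small variables $t$, $A$, $tA\ln A$. We fix $B$ by requiring unit mass.

We now impose self-consistency:
$$R(z)=2z\,\mathcal G(z^2),\qquad u=u_R.\tag{15}$$
When $A=0$, equations (13) and (15) read
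$$w(z)=-\sqrt{z^2-B}\;M_u(z^2)-\frac t\pi\arcsin\frac{\sqrt B}z.\tag{16}$$

Linearize at $R_0$ and $t=0$. By (16), $\delta w$ has only integrable singularities, and
$$\delta w(x+i0)+\delta w(x-i0)=-\delta t\,\operatorname{sgn}x\qquad(|x|<\ell).$$
By Proposition 1(b), $\delta w\,dz=d\chi$, where $\chi$ is now holomorphic in $|\xi|<1$ and continuous on the closed disc. Hence
$$\chi(e^{i\theta})+\chi(e^{-i\theta})=\text{const}-\delta t\,|z_0(e^{i\theta})| .$$
Since $\varphi=\pi-2\theta$, comparison of Fourier coefficients gives
$$\chi=\text{const}+\frac{\delta t}2\sum_{k\ge1}d_k(-\xi^2)^k.\tag{17}$$

In particular $\delta t=0$ forces $\delta R=\Pi\,\delta w=0$. The derivative in $R$ of the right side of (15) is compact, because its values are holomorphic on a larger domain. The Fredholm alternative and the implicit function theorem give a locally unique solution of (15), holomorphic in $(t,A,tA\ln A)$. We call the corresponding signed measure $\nu_{t,A}$.

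### B. Case $t\le0$ ($s\le\mu$)

Take $u=u_{\nu_t}$ and $A=0$. Then
$$M=M_u-\frac t2\int\frac{d\varpi}{\sqrt y+\sqrt\lambda}>0\quad\text{on }(0,\ell_1^2].$$
The density (12) is positive. By (13), the total potential, whose derivative is $Q'-2\mathcal G$, increases beyond $B$. These conditions characterize the equilibrium measure [15], so (12) is $\nu_t$. Local uniqueness in (15) then gives $\nu_t=\nu_{t,0}$.

For either sign of $t$, (16) shows that the density of $\nu_{t,0}$ in the variable $x$ behaves near the wall as
$$\rho(x)=\frac{\gamma(t)+t\ln(4x^2)}{2\pi^2}+o(1),\qquad \gamma(t):=2\pi\sqrt B\,M_u(0)-t\ln(16B).\tag{18}$$
The function $\gamma(t)$ is analytic, and $\gamma(0)=\gamma$.

The jump of (17) across the support gives the linear response
$$\int_0^x\partial_t\rho\,\big|_{t=0}=-\frac1{2\pi}\sum_{k\ge1}d_k\sin k\varphi(x).\tag{19}$$
Integrating over $x$ gives $\partial_t\int x\,d\nu_{t,0}=\sigma^2$ at $t=0$.

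Integration by parts gives $d_k=2\mathsf x'(0)/(\pi k^2)+O(k^{-3})$, and one more integration improves the error to $O(k^{-4})$. Also $\sum k^{-2}\sin k\varphi=\varphi(1-\ln\varphi)+o(\varphi)$. The right side of (19) is therefore $-\pi^{-2}x\,[1+\ln(\Lambda/x)]+o(x)$. Comparison with (18) yields
$$\gamma'(0)=-\ln(4\Lambda^2).\tag{20}$$

### C. Case $t>0$ ($s>\mu$)

The density (18) is now negative near the wall. Keep $u=u_{\nu_t}$ fixed and consider the edge coefficient
$$q=M(A)=M_u(A)-\frac t2\int y^{-1/2}d\varpi .$$
By (14), $q\to-\infty$ as $A\to0$, while $q>0$ at $A=t$ if $t$ is small. Choose $A\in(0,t)$ with $q=0$.

For this $A$, the measure $t\,y^{-1/2}d\varpi/(2M_u(A))$ has unit mass, and $\sqrt y$ has mean $t/(2M_u(A))$ under it. Jensen's inequality gives
$$\begin{aligned}\frac{M(\lambda)}{\lambda-A}&=\frac{M_u(\lambda)-M_u(A)}{\lambda-A}+\frac t2\int\frac{d\varpi}{\sqrt{y\lambda}\,(\sqrt y+\sqrt\lambda)}\\ &\ge\frac{M_u(\lambda)-M_u(A)}{\lambda-A}+\frac{M_u(A)}{\lambda+t\sqrt\lambda/(2M_u(A))}.\end{aligned}$$
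The first term is bounded, and the second is large when $\lambda$ is small. Away from $\lambda=0$, their sum tends uniformly to $M_0(\lambda)/\lambda>0$ as $t\to0$. Thus $M$ has the sign of $\lambda-A$ on $(0,\ell_1^2]$.

The density (12) is therefore positive, and the total potential decreases on $(0,A)$ and increases beyond $B$. As before, this proves $\nu_t=\nu_{t,A}$.

It remains to locate $A$. Along the self-consistent family $\nu_{t,A}$, equations (14) and (18) give
$$2\pi\sqrt B\,q=\gamma(t)+t\ln A+O(A\ln^2A).\tag{21}$$
At a zero of $q$, the variable $\vartheta=t\ln A$ is thus close to $-\gamma$, and $A$ is exponentially small.

The error in (21) is $A$ times a function holomorphic in $(t,A,\vartheta)$ near $(0,0,-\gamma)$. So $q=0$ is equivalent to $\vartheta=-\gamma(t)+A\,k(t,A)$, with $k$ holomorphic. In terms of $D=A/t$ and $\zeta=t^{-1}e^{-\gamma/t}$, this reads
$$D=\zeta\,\exp\Big[\frac{\gamma-\gamma(t)}t+D\,k(t,tD)\Big].$$
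This equation has a unique small solution, holomorphic in $(t,\zeta)$ and vanishing at $\zeta=0$. Hence the maximizer $\nu_t$ is unique. By (20), its lower edge satisfies $a(t)^2=A(t)\sim4\Lambda^2e^{-\gamma/t}$.

Since the maximizer is unique, $F'(t)=\int x\,d\nu_t$. Multiplying the force balance by $\lambda$ and integrating gives $\int\lambda Q'\,d\nu=1$ whenever $A=0$ or $q=0$. Equivalently,
$$\frac t2\int x\,d\nu=\frac1{4\pi i}\oint_\Gamma z\,u_R\,R\,dz-1 .$$
After substitution of $\vartheta$, the right side is holomorphic in $(t,A)$ and vanishes at the origin. With $A=tD(t,\zeta)$ it is divisible by $t$. This proves (i) and the statements about the support in (ii).

### D. Non-analyticity: the limit $s\to\mu^+$

For $t>0$ we join the two branches by moving the edge $A$ from $0$ to $A(t)$ and computing the work done. This is the pressure argument familiar from third order transitions [5].

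Translate the measures so that the edge stays fixed. The density (12) is then differentiable in $A>0$ with values in $L^p$, $p<2$. Its variation does not contribute to that of $\mathcal F_t$, because the total potential is constant on the support and the mass is fixed. Only the translation contributes:
$$\partial_A\mathcal F_t(\nu_{t,A})=-\int Q'\,d\nu_{t,A}=-\frac14(B-A)\,q^2.\tag{22}$$
The second equality follows by integrating $(\mathcal G-Q'/2)^2$ around $[A,B]$ and using (13).

On the support, $|M(\lambda)|\le C(1+|\ln\lambda|)$ uniformly in $A$, so $\mathcal F_t(\nu_{t,A})$ is continuous at $A=0$. The same stationarity gives $\partial_t\mathcal F_t(\nu_{t,0})=\int x\,d\nu_{t,0}=\mathcal S(t,0)$. Therefore $F-F^-$ is the integral of (22) over $0<A<A(t)$. By (21),
$$F(t)-F^-(t)\sim-\frac{t^2}{16\pi^2}\int_0^{A(t)}\ln^2\frac A{A(t)}\,dA=-\frac{t^2A(t)}{8\pi^2}.$$
This completes (ii).

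The function $F$ is smooth and strictly convex near zero. Chernoff's bound and the usual tilting argument therefore give the tail probabilities in (iii).

Let $t$ and $t^-$ solve $F'(t)=s$ and $(F^-)'(t^-)=s$. By (i), they differ by an exponentially small amount. The difference $\Phi(s)-\Phi^-(s)$ lies between the values of $F^--F$ at $t$ and at $t^-$. Finally,
$$\frac1t=\frac{\sigma^2}{s-\mu}+\frac{F'''(0)}{2\sigma^2}+O(s-\mu).$$
Inserting this in (10) gives (11). ∎

**The harmonic case.** For $U=x^2/2$ we have $\mathsf x=2\sin(\varphi/2)$, $\sigma^2=2/\pi^2$, $\gamma=4\pi$ and $\Lambda=4/e$. Equation (16) holds with $M_u=1$ and gives $F'''(0)=2/\pi^3$. Restoring $b$,
$$\Phi(s)-\Phi^-(s)\sim2\pi^2e^{-4}\,b\,(s-\mu)^2\,e^{-8/[\pi\sqrt b\,(s-\mu)]}.\tag{23}$$

The exponential agrees with [3], but the prefactor given there is negative and linear in $s-\mu$. The reason is that [3] compares the two branches at equal values of an auxiliary parameter $X$, rather than at equal $s$. In the notation of that paper, its own correction of order $\xi$ to $s$ cancels the leading term and leaves $\xi/[2(X-1)^2]$. This agrees with (23).

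### E. An odd term in the potential

We now show that the analyticity of the left branch is sensitive to evenness. Take
$$U=\frac{x^2}2+gx,\qquad g\ge0,$$
which adds an area tilt [16] to the model of [3]. Write $F_N(t,g)$ for its generating function.

**Theorem 2.** *For small $t<0$ the limit $F^{(1)}(t)=\lim_N\partial_gF_N(t,0)$ exists. It extends holomorphically to a disc slit along the positive axis, and has a nonzero jump at every small $t>0$. Consequently, no function holomorphic near $(t,g)=(0,0)$ is the limit of $F_N(t,g)$ for all small $t<0$ and $g\ge0$.*

*Proof.* Let $m_N(\tau;t,g)$ be the mean of $N^{-1}\sum X_i(\tau)$. First order perturbation theory for $\Psi_0$ gives
$$\partial_gF_N(t,g)=-2\int_0^\infty\big[m_N(\tau;t,g)-m_N(\tau;0,g)\big]\,d\tau.\tag{24}$$

*Uniform bounds.* Work on a periodic substrate. The parameters enter through a force $t\delta_0-g$ acting on each line. Adding a nonnegative force $\mathsf f$ raises the mean heights, by the FKG inequality [17].

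Shifting all lines by $(1-\partial_\tau^2)^{-1}\mathsf f\ge0$ removes the added force and lowers the wall by the same amount. By FKG and the convexity of $x^{-2}$, lowering the wall lowers the mean heights. The response thus lies between $0$ and $(1-\partial_\tau^2)^{-1}\mathsf f$. Letting the substrate become infinite,
$$|m_N(\tau;t,g)-m_N(\tau;0,g)|\le\tfrac12|t|e^{-\tau},\qquad |m_N(\tau;t,g)-m_N(\tau;t,0)|\le g .$$
So $\partial_gF_N$ is continuous at $g=0$ uniformly in $N$. A holomorphic limit of $F_N$ would therefore have $g$-derivative $F^{(1)}$ at $g=0$, and the last assertion follows from the others. The first bound also lets us pass to the limit in (24).

*The limit at $g=0$.* Here $\phi\propto e^{-N\sum x_i^2/2}$ and $u=z$. By Itô's formula and (2), as in [18], $\nu_{X(\tau)}$ converges to the measure whose transform $w=R-z$ solves $\partial_\tau w+w\,\partial_zw=z$ with initial value (16). The tail estimate at the end of Appendix A also gives convergence of the means.

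Write $w(iy)=-ip$ for $y>0$. Then $\partial_\tau p=p\,\partial_yp-y$, with initial value
$$p_0(y)=\sqrt{B+y^2}-\frac t\pi\operatorname{arsinh}\frac{\sqrt B}y .$$
Here $B(t)$ is analytic, $B(0)=4$, and $p=y+2/y+O(y^{-3})$ at infinity.

The limiting mean height is $m=\frac2\pi\int_0^\infty[1-\frac y2(p-y)]\,dy$. Differentiating twice,
$$\dot m=\frac1{2\pi}\int_0^\infty(p^2-y^2-4)\,dy,\qquad \ddot m=m-\frac{k^3}{3\pi},\qquad k(\tau)=p(0^+,\tau).$$
Since $\mu=8/(3\pi)$, equation (24) becomes
$$F^{(1)}(t)=2\dot m(0)-\frac2{3\pi}\int_0^\infty(k^3-8)\,d\tau .$$

The characteristics obey $\dot y=-p$ and $\dot p=-y$. The one starting at $y$ reaches the wall at time $\tau(y)=\operatorname{artanh}(y/p_0)$, with $k^2=p_0^2-y^2$. For $t<0$ we have $\tau'(y)=(p_0-yp_0')/k^2>0$, so we may use $y$ as integration variable.

The term $\dot m(0)$, the contribution of $y\ge1$, and $\tau(1)$ are all holomorphic near $t=0$. Up to a holomorphic function, $F^{(1)}$ therefore equals
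$$-\frac2{3\pi}\int_0^1\sqrt{p_0^2-y^2}\;(p_0-yp_0')\,dy.\tag{25}$$

*Continuation in $t$.* Write $p_0\pm y=P_\pm(y,t)-\frac t\pi\ln(1/y)$. The functions $P_\pm$ are holomorphic in $t$, real for real $t$, bounded, and bounded away from zero, uniformly in $0<y\le1$.

On a small disc independent of $y$, the function $t/P_\pm$ is univalent, and it takes positive values only for $t>0$. So $p_0\pm y$ has no zero on the slit disc, and (25) continues holomorphically there.

At $t+i0$ with $t>0$, the square root in (25) is real except where $|p_0|<y$. There it equals $-i\sqrt{y^2-p_0^2}$. This set is open and nonempty, because $p_0\to-\infty$ as $y\to0$ and $p_0(1)>1$. On it $y\le e^{-c/t}$, so
$$p_0-yp_0'=-\frac t\pi+O(y)<0 .$$
Thus (25) has a nonzero imaginary part at $t+i0$. Its value at $t-i0$ is the complex conjugate, so the jump is nonzero. ∎

## IV. Conclusion

The transition of infinite order found in [3] does not depend on the mapping to Wishart matrices. It occurs in every well satisfying (H), always exactly at the mean. An arbitrarily weak upward pull opens an exponentially small gap $a$ in the limiting density, and the singular part of the generating function is asymptotic to $-t^2a^2/8\pi^2$.

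Theorem 2 shows a limit to this description. With an area tilt, the left branch already has a branch point at the mean to first order in the tilt. We have not determined the singularity at a fixed nonzero area tilt. Our results also concern only a neighbourhood of the mean, and further transitions may occur far from it.

## Appendix A: Concentration (Lemma 1)

We use two standard semiclassical facts [19]. The first is Weyl's law,
$$N^{-1}\#\{j:\epsilon_j\le N\lambda\}\to\frac1\pi\int_0^\infty\sqrt{2(\lambda-U)_+}\,dx .$$
It remains valid when a bounded continuous function $-rf$ is added to $U$. The ground state energy divided by $N^2$ then tends to $e_0-r\int f\rho_0+o(r)$. The second is Agmon's estimate: for each $l>\ell$ there are $c,C$ with $\|e^{cN(x-l)_+}\psi_j\|\le C$ for all $j\le N$.

*The untilted law.* Let $f$ be bounded and Lipschitz. The normalized state proportional to $e^{sN\sum f(x_i)/2}\Psi_0$ has energy at most $E_0+N^2s^2\|f'\|_\infty^2/8$. Use it as a trial state for $U-rf$, with $r>0$. In this state the mean of $\int f\,d\nu_x$ is then at most
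$$\int f\rho_0+\frac{o(r)+Cs^2}r+o(1).$$
Choose $r$ small and then $s$ small, integrate over $s$, and apply Chernoff's bound. Finitely many functions $f$ suffice to control the distance to $\nu_0$, so
$$\mathbb P_0\big(d(\nu_x,\nu_0)>\eta\big)\le e^{-c(\eta)N^2}.\tag{A1}$$

*The tilted law.* Let $P$ be the projector onto $\psi_1,\dots,\psi_N$. Let $O=Pe^{tNx}P$, acting on the range of $P$, so that $Z_N=\det O$. For small $|t|$, Agmon's estimate bounds both $\|e^{tNx}P\|$ and $\|O^{-1}\|$ by $e^{C|t|N+o(N)}$.

Under $\mathbb P_t$, the density of $X(\tau)$ is $\Psi_0\Psi_\tau$, where
$$\Psi_\tau=\det[(\psi_j+\chi_j)(x_i)],\qquad \chi_j=e^{-\tau(\mathsf h-\epsilon_j)}(1-P)\,e^{tNx}O^{-1}\psi_j .$$
Hence
$$\|\chi_j\|\le\exp\big[C|t|N+o(N)-\tau(\epsilon_N-\epsilon_j)\big].$$

By Hadamard's inequality, $\|\Psi_\tau\|^2\le\prod_j(1+\|\chi_j\|^2)$. So $\limsup N^{-2}\ln\|\Psi_\tau\|\le C|t|$, uniformly in $\tau$. By Weyl's law, this upper limit also tends to zero as $\tau\to\infty$ at fixed $t$. The Cauchy–Schwarz inequality and (A1) give
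$$\mathbb P_t\big(d(\nu_{X(\tau)},\nu_0)>\eta\big)\le e^{-c(\eta)N^2/2}\,\|\Psi_\tau\| .$$
This proves (b), (c) and the part of (a) concerning the distance.

Finally, the one-point density is $\sum_j\psi_j(\psi_j+\chi_j)$. By Agmon's estimate, its integral against $1+x$ over $x>\ell_1$ is at most $e^{-cN+C|t|N+o(N)}$, uniformly in $\tau$. This completes (a). ∎

## Appendix B: Gradient bound (Lemma 2)

Since $U$ is even and analytic, each $\psi_j/x^\alpha$ is even and analytic. Their determinant is divisible by $\prod(x_j^2-x_i^2)$, so $\phi$ is analytic and has the stated symmetries. It remains to bound the gradient in the chamber. Positivity on the walls then follows.

We use the following comparison. Let $H_1,H_2$ have one-body potentials $V_1,V_2$ with $V_2-V_1$ nondecreasing, the value $+\infty$ being allowed. Let $f_1>0$ be log-supermodular on the chamber, and let $f_2/f_1$ be nonincreasing. Then
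$$\frac{e^{-TH_2}f_2}{e^{-TH_1}f_1}\quad\text{is nonincreasing in each coordinate.}\tag{B1}$$
Indeed, this ratio is the mean of a nonincreasing functional under a path measure started at $x$. The time discretizations of that measure have jointly log-supermodular weights, because the chamber is a lattice and the Gaussian kernel is log-supermodular. Such measures increase stochastically with $x$ [17].

First take $V_1=\alpha(\alpha-1)/(2Nx^2)$, $H_2=H$, $f_1=\Delta$ and $f_2=\Delta e^{-|x|^2}$. Here $e^{-TH_1}\Delta=\Delta$, since the one-body semigroup is unit triangular on the powers $x^{\alpha+2j}$. Letting $T\to\infty$ in (B1) gives $\partial_i\ln\phi\le0$.

Next take $H_1=H$ and $f_1=f_2=e^{-|x|^2}$. Choose $\kappa$ with $\pi/2\kappa>K$, and let
$$V_2=\frac{\kappa^2}{2N}\Big[\frac{\alpha(\alpha-1)}{\sin^2\kappa x}+\frac{kN(kN-1)}{\cos^2\kappa x}\Big]$$
on $(0,\pi/2\kappa)$, with $V_2=+\infty$ beyond. Since $U'\le Cx$ on this interval, $V_2-V_1$ is nondecreasing for a large constant $k$.

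The eigenfunctions for $V_2$ are given by Jacobi polynomials, and the ground state is
$$\Psi_2\propto\prod_i\sin^\alpha(\kappa x_i)\cos^{kN}(\kappa x_i)\prod_{i<j}\sin\kappa(x_j-x_i)\,\sin\kappa(x_j+x_i).$$
By (B1), $\Psi_2/\Psi_0$ is nonincreasing. Therefore $\partial_i\ln\phi\ge\partial_i\ln(\Psi_2/\Delta)\ge-CN$ when $x_N\le K$. ∎

## Appendix C: Relaxation (Lemma 3)

Write $R=R_{\nu_y}$, $u=u_R$ and $w=R-u$. The estimates below hold as long as $\nu_y\in\Omega(\ell_2,\eta_2)$. During that time $\frac d{d\tau}\ln\Delta=N\sum_i(v_i^2-v_iu(y_i))$ is bounded below, so $y$ stays in the open chamber.

*Distance to $\nu_0$.* Apply (2) to the odd function $x\mapsto(z-x)^{-2}-(z+x)^{-2}$. In the norm of $\mathcal B$,
$$\partial_\tau R=-RR'+\partial_z\Pi(uR)+O(1/N)=\Pi\,\partial_z(U-w^2/2)+O(1/N).$$
By Proposition 1(d), $\partial_\tau J=-\omega(I_0+J)\,\xi J'+O(1/N)$.

Let $n=\max_{|\xi|=r}|J|$. Since $J(0)=0$, the Schwarz lemma shows that $\xi J'/J$ is real and at least 1 at any point where a nonzero maximum is attained. Also $\operatorname{Re}\omega\ge c$. Hence
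$$n(\tau)\le n(0)\,e^{-c\tau}+C/N.\tag{C1}$$

The function $n$ is continuous on the compact set $\Omega(\ell_2,\eta_2)$. It vanishes only at $\nu_0$, since $J=0$ forces $R=\Pi w_0=R_0$. Choose $\eta_1$ so small that the maximum of $n$ on $\Omega(\ell_2,\eta_1)$ is below its minimum on $\{d(\nu,\nu_0)=\eta_2\}$. Then (C1) prevents the distance from reaching $\eta_2$ for large $N$. It also gives the last assertion of the lemma.

*The highest point.* Let $4c=u_0(\ell_1)-R_0(\ell_1)=-w_0(\ell_1)>0$, and let $K$ bound $|u'|$ on $[-\ell_2,\ell_2]$. Choose $\delta<\ell_2-\ell_1$, and then $\eta_2$, so small that

- $(R_0(\ell_1)+c)\,e^{K\delta/c}<R_0(\ell_1)+2c$,
- $u_\nu\ge u_0(\ell_1)-c/2$ on $[\ell_1,\ell_1+\delta]$ for $\nu\in\Omega(\ell_2,\eta_2)$,
- $R_\nu(\ell_1+\delta)\le R_0(\ell_1)+c$ for $\nu\in\Omega(\ell_1,\eta_2)$.

Suppose that $y_N\le\ell_1$ at time $\tau_0$, and set $z(\tau)=\ell_1+\delta-c(\tau-\tau_0)$. With the mirror points $y_{-i}=-y_i$, equation (6) reads
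$$\dot y_i=\frac1N\sum_{j\ne i}\frac1{y_i-y_j}+\frac{\alpha-1/2}{Ny_i}-u(y_i),$$
where the sum runs over all $2N$ points.

Insert this in $\partial_\tau R=N^{-1}\sum_i\dot y_i(z-y_i)^{-2}$, for $z>y_N$. After symmetrization the pair term is
$$\frac1{N^2}\sum_{i\ne j}\frac1{(z-y_i)^2(z-y_j)}\le R\,|R'| .$$
The wall term is at most $4\alpha|R'|/(Nz)$. Using $u(z)-u(y_i)\le K(z-y_i)$, we obtain
$$\frac d{d\tau}R(z(\tau))\le|R'|\Big[R-u+c+\frac{4\alpha}{Nz}\Big]+KR .$$

For large $N$ the bracket is negative while $R(z)\le R_0(\ell_1)+2c$. By Gronwall's inequality and the choice of $\delta$, this bound persists until time $\tau_0+\delta/c$. Since $R(z)\ge1/[N(z-y_N)]$, the point $y_N$ never reaches $z(\tau)$. It thus stays below $\ell_2$, and is again below $\ell_1$ at time $\tau_0+\delta/c$. Iterating this step, together with (C1), keeps $\nu_y$ in $\Omega(\ell_2,\eta_2)$ for all times. ∎
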